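\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\wind}{wind}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{\bf Condition Numbers of Random Banded Toeplitz Matrices:
from Exponential to Polynomial Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The condition number $\kappa$ of a banded $n\times n$ Toeplitz matrix can grow exponentially in $n$, whereas full Gaussian random Toeplitz matrices tend to be well conditioned. We determine the transition between these two behaviors. If the $2m+1$ central diagonals carry independent standard Gaussian variables and the others vanish, then $\log(n\kappa)$ has order
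$$n/m^{3/2}+\sqrt{(n/m)\log(2+m^2/n)}+\log n$$
in probability, uniformly over all large $m<n$. Thus $\kappa$ is polynomial in $n$ exactly when $m$ has order at least $n/\log n$. For an arbitrary banded Toeplitz matrix with bounded entries and noise of size $\sigma$ on the diagonals of its band, we prove the bound $(n/\sigma)^{O(n/m)}$, whose exponent has optimal order. Both upper bounds rest on a Wronskian identity for approximate null vectors.
\end{abstract}

\section{Introduction}

A matrix with independent Gaussian entries is likely to be well conditioned \cite{D88}, \cite{E88}, \cite{SST06}. Motivated by \cite{SST06} and by randomized matrix algorithms, Pan and Qian \cite{PQ12} studied the same question for Toeplitz and circulant matrices. Their bound for the Toeplitz inverse involves an entry of that inverse, and in \cite{PQ13} it is stated under an assumption on two corner entries. Their tests, however, show slow growth of the condition number. They found this surprising in view of the exponentially ill conditioned Toeplitz matrices of \cite{BG05}.

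The matrices of \cite{BG05} are banded, so the bandwidth joins the two phenomena in a single family. How many random diagonals make a Toeplitz matrix well conditioned, and how ill conditioned is it with fewer? We answer both questions. Let $T=(t_{i-j})$ have size $n\times n$, with independent standard real Gaussian $t_k$ for $|k|\le m$ and $t_k=0$ otherwise. Put
\begin{equation}\label{eqL}
\Lambda=\frac{n}{m^{3/2}}+\sqrt{\frac nm\log\Big(2+\frac{m^2}{n}\Big)}+\log n .
\end{equation}
Our main result, Theorem \ref{thmain}, states that $\Lambda/C_\epsilon\le\log(n\kappa(T))\le C_\epsilon\Lambda$ with probability at least $1-\epsilon$ whenever $m_\epsilon\le m<n$. There are three regimes.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|}\hline
bandwidth & order of $\log(n\kappa(T))$\\ \hline
$1\ll m\le\sqrt n$ & $n/m^{3/2}$\\ \hline
$\sqrt n\le m\le n/\log n$ & $\sqrt{(n/m)\log(2+m^2/n)}$\\ \hline
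$n/\log n\le m<n$ & $\log n$\\ \hline
\end{tabular}
\end{center}
In particular, $n^{0.99}$ random diagonals still give a superpolynomial condition number, although the circulant matrix with the same band is polynomially conditioned. We also settle the smoothed version of the problem. Noise of size $\sigma$ and bounded density, confined to the band, makes the condition number of any banded Toeplitz matrix with bounded entries at most $(n/\sigma)^{O(n/m)}$, and the order of this exponent is attained (Theorem \ref{thsm}). Both theorems contain an unconditional polynomial bound for the full matrices of \cite{PQ12}.

Formula (\ref{eqL}) has a simple informal explanation. Along an arc of length $\ell/m$, the argument of the symbol $f(z)=\sum t_kz^k$ fluctuates by about $\sqrt\ell$. On the worst such arc it drops by $\lambda\approx\sqrt{\ell\log(m/\ell)}$, which gives the semi-infinite matrix an approximate null vector with residual $e^{-c\lambda}$. For the finite matrix we may move the symbol to the circle of radius $e^{\lambda/n}$ at the price of a factor $e^{\lambda}$. This adds about $\ell m\lambda/n$ to the increment of the argument, and so removes the drops on arcs with $\ell\gg n/m$. The scale $\ell=n/m$ gives the second term of (\ref{eqL}), and the winding around the whole circle gives the first.

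For a fixed symbol and $n\to\infty$, exponential growth is governed by the winding number \cite{BG05}. The constants in that theory depend on the symbol, so it does not cover growing bandwidth. Banded Toeplitz matrices with unstructured noise in all entries are studied in \cite{BPZ18}, \cite{SV19}. The closest work is Manrique's \cite{M26}, which treats random diagonals with the bandwidth fixed as $n\to\infty$ and finds exponential growth for unbalanced bands. Theorem 2.1 there also asserts that a balanced band is likely to be well conditioned. Our results show that this assertion fails for Gaussian entries: the winding number is unlikely to be $o(\sqrt m)$ (Lemma \ref{lenarrow}). The argument of \cite{M26} uses a bound on the relative error of the number of roots in the unit disc as a bound on its absolute error.

Section \ref{sdef} fixes notation. Section \ref{snull} contains our main deterministic tool, which we apply to the smoothed problem in Section \ref{ssm}. In Section \ref{sop} we relate semi-infinite Toeplitz matrices to the local winding of their symbols, and in Section \ref{swind} we estimate that winding in the Gaussian case. Section \ref{smain} completes the proof of the main theorem, and Section \ref{sconc} lists open questions.

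\section{Definitions and preliminary results}\label{sdef}

Throughout, $n>m\ge1$ and $N=n+m$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and a subscript $\epsilon$ allows dependence on $\epsilon$. Parameters called $\Gamma$ or $\Gamma_0$ are always at least $n$, so $\Gamma^C$ absorbs constants and powers of $n$.

We identify a vector $(x_j)_{j\ge0}$ with $x(z)=\sum x_jz^j$. For a function on the unit circle, $\|\cdot\|$ and $\|\cdot\|_1$ are the 2-norm and the 1-norm of its coefficient vector, and $\|\cdot\|_\infty$ is its maximum modulus. For matrices, $\|\cdot\|$ is the spectral norm, $\sigma_{\min}$ is the least singular value, and $\kappa(T)=\|T\|/\sigma_{\min}(T)$.

A {\em symbol} is a Laurent polynomial $f(z)=\sum_{|k|\le m}t_kz^k$ with real coefficients. We write
$$T=(t_{i-j})_{i,j=0}^{n-1},\qquad P(z)=z^mf(z),\qquad f_r(z)=f(rz),\qquad \tilde f(z)=f(1/z),$$
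and $\tilde f_r(z)=\tilde f(rz)$. If $J$ is the reflection matrix, then $JT$ is a real symmetric Hankel matrix, and $T^T=JTJ$ has the symbol $\tilde f$. The use of the dilated symbols $f_r$ goes back to \cite{SS60}.

For a bounded function $g$ on the circle, the Toeplitz operator $T(g)$ maps $v\in H^2$ to the part of $gv$ with nonnegative powers. Put
$$s(g)=\inf\{\|T(g)v\|:\ \|v\|=1\}.$$
We write $\wind(g)$ for the winding number, $\mathcal H$ for the conjugate function operator, and $K_y(\theta)=\sum_ke^{-|k|y}e^{ik\theta}$ for the Poisson kernel. Convolutions are taken with respect to $d\theta/2\pi$.

\begin{fact}\label{fop} (See \cite{BS06}.)
(a) $\|T(g)\|\le\|g\|_\infty$, and $T(\bar g_1gg_2)=T(\bar g_1)T(g)T(g_2)$ for $g_1,g_2\in H^\infty$.
(b) If $g$ is continuous and nonvanishing and $\wind(g)<0$, then $s(g)=0$.
(c) (Nehari's theorem.) If $|g|=1$, then $\dist_{L^\infty}(g,H^\infty)^2=1-s(g)^2$.
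\end{fact}

\begin{definition}
For $0<\sigma\le1$, a symbol is {\em $\sigma$-random} if its coefficients are independent, have densities at most $1/\sigma$, and satisfy $\EE|t_k|\le2$. It is {\em Gaussian} if they are independent standard Gaussian variables, in which case it is $1$-random.
\end{definition}

\begin{definition}
Let $1\le r\le e^{1/m}$. A symbol $f$ is {\em $(\Gamma,r)$-regular} if $t_mt_{-m}\ne0$, $|t_0|\ge1/\Gamma$, $\|f\|_1\le\Gamma$, and, for both $g=f$ and $g=\tilde f$,

(i) $1/\Gamma\le|g(z)|\le\Gamma$ for $|z|=1$ and for $|z|=r$;

(ii) the polynomial $R=z^mg$ satisfies $|R(z)|+|R'(z)|\ge1/\Gamma$ for $|z|\le1$.
\end{definition}

\begin{lemma}\label{lereg}
Fix $1\le r\le e^{1/m}$ and $0<\epsilon<1$. A $\sigma$-random symbol is $(\Gamma_0,r)$-regular for $\Gamma_0=(n/(\sigma\epsilon))^C$ with probability at least $1-\epsilon$.
\end{lemma}

\begin{proof}
With probability at least $1-\epsilon/2$ we have $\|f\|_1\le8n/\epsilon$. Then the required upper bounds hold, and $R$ and $R'$ are Lipschitz on $|z|\le r$ with constant $K=Cn^3/\epsilon$.

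Fix $z$. The coefficient $R_0$ enters $\Re R(z)$ with factor $1$ and does not enter $\Im R(z)$, while $R_1$ enters $\Im R(z)$ with factor $\Im z$. Hence $\PP\{|R(z)|\le2\tau\}$ is at most $C\tau/\sigma$ and also at most $C(\tau/\sigma)^2/|\Im z|$. Argue likewise with $R_0,R_1,R_2$ and $\Re R,\Re R',\Im R'$. Taking geometric means gives
$$\PP\{|R(z)|\le2\tau\}\le\frac{C(\tau/\sigma)^{3/2}}{|\Im z|^{1/2}},\qquad
\PP\{|R(z)|,|R'(z)|\le2\tau\}\le\frac{C(\tau/\sigma)^{5/2}}{|\Im z|^{1/2}}.$$
If $|R|\le\tau<1$ somewhere on one of the two circles, then the first event holds on an arc of length $c\tau/K$. If $|R|+|R'|\le\tau$ somewhere in the disc, then the second holds on a set of area $c(\tau/K)^2$. By integration in $z$ and Markov's inequality, these possibilities have total probability at most $CK^2\sigma^{-5/2}\tau^{1/2}$. Also $\PP\{|t_0|\le\tau\}\le2\tau/\sigma$. Choose $\tau=(\sigma\epsilon/n)^C$.
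\end{proof}

\section{Banded Toeplitz matrices and their approximate null vectors}\label{snull}

Let $x\in\mathbb R^n$ be a unit vector. Split the polynomial $F=Px$ as
\begin{equation}\label{eqsplit}
F=A+E+z^NB,\qquad \deg A<m,\quad\deg B<m,\quad E=z^m\,(Tx)(z).
\end{equation}
Thus $A$ and $B$ are the parts of the product that overflow the two ends of the matrix. Integer subscripts on these polynomials denote coefficients. Put
$$u(x)=\max_{|k|\le m}|(x^2)_{n-1-k}|,\qquad \rho(x)=\max\{\|Tx\|,u(x)\}.$$
Since $x^TJTx=\sum_kt_k(x^2)_{n-1-k}$, the number $u(x)$ measures how fast this quadratic form responds to the entries in the band. We will show that it cannot be very small together with $\|Tx\|$. The link is the polynomial
$$Q=NAB+z(AB'-A'B),\qquad\text{for which}\qquad (z^NB/A)'=z^{N-1}Q/A^2 .$$
Up to the factor $z^{N-1}$, it is the Wronskian of $A$ and $z^NB$.

\begin{lemma}\label{leid}
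For $0\le k\le2m-2$,
$$\Big|Q_k-\sum_{0\le e\le k<d\le2m}(d-e)P_dP_e\,(x^2)_{N+k-d-e}\Big|\le8n\|f\|_1\|Tx\|.$$
Consequently $\|Q\|_\infty\le\Gamma^C\rho(x)$ if $\|f\|_1\le\Gamma$.
\end{lemma}

\begin{proof}
In the following sums $i,j\ge0$ and $i+j=N+k$, so $|j-i|\le4n$. We have $Q_k=\sum_{i<m,\,j\ge N}(j-i)F_iF_j$. Dropping the condition $j\ge N$ adds only terms with $F_j=E_j$, whose total is at most $4n\|f\|_1\|E\|$ in modulus.

Now substitute $F_j=\sum_{b+d=j}x_bP_d$, where $0\le b<n$. If $d\le k$, then $i>m$, and the term is absent. If $d>k$, then $i<N$, and dropping the condition $i<m$ adds only terms with $F_i=E_i$, again of total at most $4n\|f\|_1\|E\|$. After expanding $F_i$ we are left with
$$\sum_{d>k}\ \sum_e\ \sum_{a+b=N+k-d-e}(b-a+d-e)\,x_ax_bP_dP_e .$$
The contribution of $b-a$ vanishes by symmetry in $a,b$, and the terms with $e>k$ cancel by symmetry in $d,e$. This proves the inequality. The remaining indices $N+k-d-e$ lie in $[n-m,n+m-1]$, so the coefficients of $x^2$ that occur are bounded by $u(x)$.
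\end{proof}

\begin{lemma}\label{lewr}
Let $A$ and $B$ be any polynomials of degree less than $m$ with $\|A\|_\infty\le1$ and $\|B\|_\infty\le1$. Then $\|AB\|_\infty^{13}\le64\pi N\|Q\|_\infty$.
\end{lemma}

\begin{proof}
Let $a=\|AB\|_\infty>0$ be attained at $z_0$, so that $|A(z_0)|,|B(z_0)|\ge a$. Put $k=\lfloor3N/4\rfloor$. Since $N>2m$, both $k-m+1$ and $N-k$ are at least $N/4$.

The rational function $R=A/z^k$ has its only pole on the sphere at $0$. Lift the ray $\{tR(z_0):t\ge1\}$ through the branched covering $R$. This gives a simple path from $z_0$ to $0$ on which $|A(z)|\ge a|z|^k$. Outside the unit disc $|A(z)|\le|z|^{m-1}$, so $|z|^{N/4}\le1/a$ on the path. Stop the path when $|z|^{N/4}$ first equals $a^2/2$. It lies on the real algebraic curve $\Im\big(A(z)\bar z^k\overline{R(z_0)}\big)=0$ of degree less than $2N$. By Crofton's formula its length is at most $2\pi Na^{-4/N}\le2\pi Na^{-2}$.

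Let $h=z^NB/A$. Then $|h(z_0)|\ge a$, while $|h|\le|z|^{N-k}/a\le a/2$ at the end of the path. Along the path,
$$|h'|\le a^{-2}|z|^{N-1-2k}\max\{1,|z|\}^{2m-2}\|Q\|_\infty
\le a^{-2}\max\{|z|^N,|z|^{-N}\}\|Q\|_\infty\le16a^{-10}\|Q\|_\infty .$$
Hence $a/2\le32\pi Na^{-12}\|Q\|_\infty$.
\end{proof}

\begin{theorem}\label{thred}
Let $f$ be $(\Gamma,r)$-regular and let $x\in\mathbb R^n$ be a unit vector.

(a) We have $\rho(x)\ge\Gamma^{-Cn/m}$.

(b) If $r^n\le\Gamma$, $s(f_r)\ge1/\Gamma$ and $s(\tilde f_r)\ge1/\Gamma$, then $\rho(x)\ge\Gamma^{-C}$.
\end{theorem}

\begin{proof}
Assume $\rho=\rho(x)\le1$. Lemma \ref{leid} and Lemma \ref{lewr}, applied to $A/\Gamma^2$ and $B/\Gamma^2$, give $\|AB\|_\infty\le\Gamma^C\rho^{1/13}$. Let $\zeta$ be a root of $P$ and write $\langle\zeta\rangle=\max\{1,|\zeta|\}$. By (\ref{eqsplit}), $A(\zeta)^2=-\zeta^NA(\zeta)B(\zeta)-A(\zeta)E(\zeta)$, and so
\begin{equation}\label{eqroot}
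|A(\zeta)|\le\Gamma^C\langle\zeta\rangle^{2n}\rho^{1/26}.
\end{equation}
Regularity, applied to $\tilde f$ when $|\zeta|>1$, gives $|P'(\zeta)|\ge\langle\zeta\rangle^{2m-2}/\Gamma$. Expanding $1/(z-\zeta)$ in a geometric series shows that the coefficients of $P/(z-\zeta)$ are at most $\Gamma/\langle\zeta\rangle$ in modulus. Lagrange's formula therefore reads
\begin{equation}\label{eqlag}
A=\sum_\zeta G_\zeta,\qquad G_\zeta=\frac{A(\zeta)P(z)}{P'(\zeta)(z-\zeta)},\qquad
\|G_\zeta\|_1\le2m\Gamma^2\langle\zeta\rangle^{1-2m}|A(\zeta)|.
\end{equation}

For (a), use $|A(\zeta)|\le\langle\zeta\rangle^{m-1}\|A\|_1$. The roots with $|\zeta|^m>8m^2\Gamma^2$ contribute at most $\|A\|_1/2$ to (\ref{eqlag}). Apply (\ref{eqroot}) to the others and obtain $\|A\|\le\Gamma^{Cn/m}\rho^{1/26}$.

For (b), put $G=\sum_{|\zeta|\le r}G_\zeta$, so that $\|G\|_1\le\Gamma^C\rho^{1/26}$. The function $v=(A-G)/P$ is analytic in $|z|\le r$, and $fv=z^{-m}A-z^{-m}G$. Only negative powers occur in $z^{-m}A$, so $\|T(f_r)\,v(rz)\|\le r^m\|G\|_1$. Hence $\|v\|\le\|v(rz)\|\le e\Gamma\|G\|_1$, and $A=G+Pv$ satisfies $\|A\|\le\Gamma^C\rho^{1/26}$.

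Replacing $(f,x)$ by $(\tilde f,Jx)$ preserves $\rho$ and reverses $F$. Thus in each case $\|B\|$ obeys the same bound as $\|A\|$. Both claims now follow from $1/\Gamma\le\|Px\|\le\|A\|+\|B\|+\rho$.
\end{proof}

The next lemma is a converse to part (b).

\begin{lemma}\label{leconv}
If $f$ is $(\Gamma,r)$-regular, then
$\sigma_{\min}(T)\le\Gamma^C\big(\min\{s(f_r),s(\tilde f_r)\}+r^{-n}\big)$.
\end{lemma}

\begin{proof}
By transposition it suffices to treat $f_r$. As $\|T\|\le\Gamma$, we may assume $s(f_r)<1/(2\Gamma)$. Take any unit $v$ with $\|T(f_r)v\|<1/(2\Gamma)$. The part of $f_rv$ with negative powers has norm at least $1/(2\Gamma)$ and depends only on $v_0,\dots,v_{m-1}$. These coefficients therefore have norm at least $1/(2\Gamma^2)$.

Let $w(z)=v(z/r)$, and let $x$ consist of the first $n$ coefficients of $w$. Then $\|x\|\ge1/(2e\Gamma^2)$, $\|w-x\|\le r^{-n}$, and $\|T(f)w\|\le\|T(f_r)v\|$. Hence $\|Tx\|\le\|T(f_r)v\|+\Gamma r^{-n}$.
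\end{proof}

\section{Extremal singular values of randomly perturbed banded Toeplitz matrices}\label{ssm}

An eigenvalue that responds quickly to a random parameter is unlikely to be near zero. We quantify this by a degree argument in the spirit of \cite{D88}.

\begin{lemma}\label{lecr}
For a $\sigma$-random symbol and $0<a<b$,
$$\PP\{\sigma_{\min}(T)\le a\text{ and }\rho(x)\ge b\text{ for all unit }x\in\mathbb R^n\}\le4n^2a/(\sigma b).$$
\end{lemma}

\begin{proof}
On this event $H=JT$ has a unit eigenvector $x$ with an eigenvalue in $[-a,a]$ and with $u(x)\ge b$. That is, $|x^TH_kx|\ge b$ for some $|k|\le m$, where $H_k=\partial H/\partial t_k$.

Fix $k$ and all coefficients except $t=t_k$. By Rellich's theorem, the eigenvalues of $H$ form real analytic branches $\lambda_1(t),\dots,\lambda_n(t)$. The derivatives of the branches through a given eigenvalue are the eigenvalues of the compression of $H_k$ to its eigenspace \cite[Chapter II]{K76}. So $|\lambda_i(t)|\le a$ and $|\lambda_i'(t)|\ge b$ for some $i$. The set of such $t$ has measure at most
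$$\frac1b\sum_i\int_{|\lambda_i|\le a}|\lambda_i'(t)|\,dt=\frac1b\int_{-a}^a\#\{(i,t):\lambda_i(t)=y\}\,dy\le\frac{2an}b.$$
Here we used that, for all but finitely many $y$, $\det(H-yI)=\prod_i(\lambda_i(t)-y)$ is a nonzero polynomial in $t$ of degree at most $n$. Multiply by $1/\sigma$ and sum over $k$.
\end{proof}

\begin{theorem}\label{thsm}
(a) For every $\sigma$-random symbol and $0<\epsilon<1$,
$$\PP\big\{\kappa(T)>(n/(\sigma\epsilon))^{Cn/m}\big\}\le\epsilon .$$

(b) Let $f=z^{-1}+g$, where the coefficients of the symbol $g$ have modulus at most $\sigma\le(6n)^{-2}$. Then $\kappa(T)\ge\frac14(n/\sigma)^{n/(6m)}$. In particular this holds for the $\sigma$-random symbol obtained from uniform noise on $[-\sigma,\sigma]$.
\end{theorem}

\begin{proof}
(a) Apply Lemma \ref{lereg} with $r=1$ and $\epsilon/2$. On the resulting event $\|T\|\le\Gamma_0$, and Theorem \ref{thred}(a) gives $\rho(x)\ge b=\Gamma_0^{-Cn/m}$ for all unit $x$. Now use Lemma \ref{lecr} with $a=\epsilon\sigma b/(8n^2)$.

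(b) Define $r>1$ by $r^{m+1}=1/(6m\sigma)$. Then $rf_r=z^{-1}+h$ with $\|h\|_\infty\le1/2$. The vector $v=(I+T(z)T(h))^{-1}1$ satisfies $v_0=1$, $\|v\|\le2$ and $T(f_r)v=0$. The first $n$ coefficients of $v(z/r)$ form a vector $x$ with $\|x\|\ge1$ and $\|Tx\|\le2\|f\|_\infty r^{-n}\le3r^{-n}$. Since $\|T\|\ge1-\sigma$, we get $\kappa(T)\ge r^n/4$. Finally, $r^{2m}\ge\sigma^{-1/2}\ge(n/\sigma)^{1/3}$.
\end{proof}

\begin{remark}
For the full band $m=n-1$, Lemma \ref{lecr} suffices without Section \ref{snull}, because $\|x^2\|\ge1$ gives $u(x)\ge(2n)^{-1/2}$. This is akin to Rump's theorem \cite{R03} that the structured and unstructured distances of a Toeplitz matrix to singularity coincide. For a narrower band $u(x)$ can vanish, for example at $x(z)=1$.
\end{remark}

\begin{remark}
For $n>2m$, the circulant matrix with the symbol $f$ is normal, and its eigenvalues are values of $f$ on the unit circle. By Lemma \ref{lereg}, its condition number is at most $(n/(\sigma\epsilon))^C$ with probability at least $1-\epsilon$, whatever the bandwidth.
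\end{remark}

\section{Toeplitz operators and the local winding of their symbols}\label{sop}

Let a symbol $g$ have no zeros on the unit circle, and let $\gamma(\theta)$ be a continuous argument of $g(e^{i\theta})$. Its {\em local winding} at the scale $y>0$ is
$$D_g(y,\theta)=(K_y*\gamma')(\theta).$$
The mean of this function in $\theta$ is $\wind(g)$. The next theorem is a quantitative form of the Widom--Devinatz criterion (see \cite{BS06}). Splitting an argument into an increasing function and a conjugate function is a standard device in the theory of Toeplitz kernels \cite{MP10}.

\begin{theorem}\label{thop}
Suppose that $1/\Gamma\le|g|\le\Gamma$ on the unit circle.

(a) If $s(g)\ge1/\Gamma$, then $D_g(y,\theta)\ge-C(\log\Gamma)/y$ for all $\theta$ and $0<y\le1$.

(b) Let $0<y_0\le L$ and $my_0\le\log\Gamma$. If $D_g(L,\theta)\ge0$ for all $\theta$ and
$\int_{y_0}^L\max_\theta|D_g(y,\theta)|\,dy\le\log\Gamma$, then $s(g)\ge\Gamma^{-C}$.
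\end{theorem}

\begin{proof}
(a) Let $w$ be the outer function with $|w|^2=|g|$. Then $T(g)=T(\bar w)T(e^{i\gamma})T(w)$, and so $s(e^{i\gamma})\ge\Gamma^{-2}$. Fact \ref{fop}(c) gives $\dist(e^{i\gamma},H^\infty)\le1-\Gamma^{-4}/2$. As $e^{i\gamma}$ is continuous, Fej\'er means yield a polynomial $h$ with $\|e^{i\gamma}-h\|_\infty\le1-\Gamma^{-4}/4$. Thus $\Gamma^{-4}/4\le|h|\le2$ and $\Re(he^{-i\gamma})>0$ on the circle.

Factor $h$ into a finite Blaschke product and an outer function. This gives $\gamma=\beta+\mathcal H\log|h|+\phi$, where $\beta$ is nondecreasing and $\phi$ is periodic with $|\phi|\le\pi/2$. Hence
$$D_g(y,\cdot)\ge-\partial_yK_y*\log|h|+\partial_\theta K_y*\phi .$$
Both derivatives of $K_y$ have $L^1$ norm at most $C/y$.

(b) Put $\omega=\wind(g)$, so $0\le\omega\le m$. Let $U=\mathcal H(\gamma-\omega\theta)$ and $U_y=K_y*U$. Comparing Fourier coefficients gives $\partial_yU_y=D_g(y,\cdot)-\omega$, whence $\|U_{y_0}-U_L\|_\infty\le2\log\Gamma$.

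Next write $g=\mathrm{const}\cdot z^\omega g_+(z)g_-(1/z)$. Here $g_\pm$ are polynomials of degree at most $2m$, with $g_\pm(0)=1$ and no zeros in the closed disc. With $l_\pm(\theta)=\log|g_\pm(e^{\pm i\theta})|$ we have $U=l_--l_+$. For $|a|\le1$,
$$|1-a|\le\frac2{1+e^{-y}}\,|1-e^{-y}a|\le e^{y/2}|1-e^{-y}a| .$$
So both functions $l_\pm-K_{y_0}*l_\pm$ are at most $my_0\le\log\Gamma$. Their sum is $\log|g|-K_{y_0}*\log|g|\ge-2\log\Gamma$, so both have modulus at most $3\log\Gamma$. For $\gamma_L=\omega\theta+K_L*(\gamma-\omega\theta)$ we conclude that
$$\|\mathcal H(\gamma-\gamma_L)\|_\infty=\|U-U_L\|_\infty\le8\log\Gamma .$$

By assumption and Bernstein's inequality, $0\le\gamma_L'\le m\Gamma^2\le\Gamma^3$. Choose $\theta_1,\dots,\theta_\omega\in(0,2\pi]$ with $\gamma_L(\theta_j)=\gamma_L(0)+2\pi j$. These points are $\Gamma^{-3}$-separated on the circle. Let $e^{i\beta}$ be the Blaschke product with the zeros $(1-\Gamma^{-4})e^{i\theta_j}$. Each factor gains all but $C/\Gamma$ of its argument $2\pi$ within distance $\Gamma^{-3}/2$ of $\theta_j$, and $\omega\le\Gamma$. So the periodic function $\gamma_L-\beta$ has oscillation at most $C$. Its derivative is at most $\Gamma^C$ in modulus. Splitting the conjugation integral at distance $\Gamma^{-C}$ from the singularity gives $\|\mathcal H(\gamma_L-\beta)\|_\infty\le C\log\Gamma$.

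Finally, put $\phi=\log|g|+i(\gamma-\beta)$ and $\phi_\pm=(\phi\pm i\mathcal H\phi)/2$. Then $\phi_+$ and $\overline{\phi_-}$ are analytic in the disc, and
$$2|\Re\phi_\pm|=\big|\log|g|\mp\mathcal H(\gamma-\beta)\big|\le C\log\Gamma .$$
In the product $T(g)=T(e^{\phi_-})T(e^{i\beta}e^{\phi_+})$, the first factor has the inverse $T(e^{-\phi_-})$, and the second is a multiplication operator. Both are bounded below by $\Gamma^{-C}$.
\end{proof}

\section{The local winding of Gaussian random symbols}\label{swind}

In this section $f$ is Gaussian, $m\ge3$, $r=e^{\delta/m}$ with $0\le\delta\le1$, and $D=D_{f_r}$. Write $m^{-1/2}f(re^{i\theta})=X(\theta)+iY(\theta)$. Then
$$X=m^{-1/2}\Big(t_0+\sum_{k=1}^m\alpha_k\cos k\theta\Big),\qquad\alpha_k=t_kr^k+t_{-k}r^{-k}.$$
Regression of $t_kr^k-t_{-k}r^{-k}$ on $\alpha_k$ gives $Y=M+V$, where
$$M=m^{-1/2}\sum_{k=1}^m\tanh(2k\delta/m)\,\alpha_k\sin k\theta,\qquad V=m^{-1/2}\sum_{k=1}^mw_k\xi_k\sin k\theta .$$
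Here $w_k^2=2/\cosh(2k\delta/m)\in[1/2,2]$, and $\xi$ is a standard Gaussian vector independent of $X$.

We count the winding by crossings of an axis, as in \cite{ADL20}; see \cite{BF18} for its variance and limit law in the stationary setting. Almost surely the zeros of $X$ are simple and avoid $0$, $\pi$ and the zeros of $Y$. Let $\theta_j$ be those in $(0,\pi)$, and put $\chi_j=-\sign X'(\theta_j)$. For a function $\psi$ and a sine polynomial $G$ determined by $X$, define
$$W(\psi,G)=\sum_j\psi(\theta_j)\,\chi_j\sign\big(G(\theta_j)+V(\theta_j)\big).$$
The argument of $X+iY$ is the sum of the bounded function $\arctan(Y/X)$ and a step function with jumps $\pi\chi_j\sign Y(\theta_j)$ at $\pm\theta_j$. Hence, for $0<y\le1$,
\begin{equation}\label{eqcross}
\wind(f_r)=W(1,M),\qquad\Big|D(y,\theta)-\frac3yW(\psi_{y,\theta},M)\Big|\le\frac Cy,
\end{equation}
where $\psi_{y,\theta}(\tau)=\frac y6\big(K_y(\theta-\tau)+K_y(\theta+\tau)\big)$.

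Divide $[0,\pi)$ into $m$ equal {\em cells} $I$ with midpoints $\theta_I$, and let $\nu_I$ be the number of zeros of $X$ in $I$. All cells but the first and the last are {\em inner}. On inner cells $\sum_k\sin^2k\theta\ge m/4$, so the variance $v(\theta)^2$ of $V(\theta)$ lies in $[1/8,2]$.

A {\em weight of size $\ell\ge1$} is a function $0\le\psi\le1$ with $\sum_I\psi_I\le C\ell$, where $\psi_I=\sup_I\psi$. For $1/m\le y\le1$, the function $\psi_{y,\theta}$ is a weight of size $my$, and it is at least $c$ within distance $y$ of $\theta$.

Call a random polynomial {\em standard} if it equals $m^{-1/2}\sum_{k=0}^ma_k\eta_k\cos k\theta$, or the same sum with sines, where $|a_k|\le C$ and the $\eta_k$ are independent standard Gaussian variables. Examples are $X$, $X'/m$, $X''/m^2$, $V$ and, for $\delta>0$,
\begin{equation}\label{eqstd}
M/\delta\qquad\text{and}\qquad(M+2\delta X'/m)/\delta^3 .
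\end{equation}
Let $S_I(Z)$ be the maximum of $|Z|$ on the complex disc $|\theta-\theta_I|\le\pi/m$. By subharmonicity, $S_I(Z)^2$ is at most $Cm^2$ times the area integral of $|Z|^2$ over the doubled disc. These discs have bounded overlap. For standard $Z$, Parseval's identity on horizontal lines then bounds $\sum_I\psi_IS_I(Z)^2$ by a nonnegative quadratic form in $\eta$ of norm at most $C$ and trace at most $C\ell$. Therefore
\begin{equation}\label{eqquad}
\EE\exp\Big(c\,\omega\sum_I\psi_IS_I(Z)^2\Big)\le e^{C\omega\ell}\qquad(0<\omega\le1).
\end{equation}
The same norm bound and the Cauchy--Schwarz inequality give, for any fixed points $\tau_j$,
\begin{equation}\label{eqcov}
\mathrm{Cov}\big((Z(\tau_j))_j\big)\le C\diag(n_j),
\end{equation}
where $n_j$ is the number of these points in the cell of $\tau_j$. We exploit this through the following form of the Brascamp--Lieb inequality.

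\begin{theorem}\label{thbl} \cite[Theorem 1(i)]{CDP15}.
Let $Z_1,\dots,Z_k$ be centered jointly Gaussian vectors whose joint covariance is at most $\diag(p_j\mathrm{Cov}(Z_j))$. Then $\EE\prod_jF_j(Z_j)\le\prod_j(\EE F_j(Z_j)^{p_j})^{1/p_j}$ for all measurable $F_j\ge0$.
\end{theorem}

In particular, suppose that all $p_j=C$ and that each event $\mathcal E_j$ depends only on $Z_j$. Put $\mu=\sum_j\PP(\mathcal E_j)$. Taking $F_j=\exp(-1_{\mathcal E_j})$ gives
\begin{equation}\label{eqlow}
\PP\{\text{fewer than }c\mu\text{ of the events }\mathcal E_j\text{ occur}\}\le e^{-c\mu}.
\end{equation}

\begin{lemma}\label{lemom}
Let $\psi$ be a weight of size $\ell$, let $0<\omega\le1$, and let $Z$ be standard, possibly dependent on $X$. Each of the variables
$$R(\omega)=\sum_I\psi_I\min\{\nu_I,\omega\nu_I^2\},\qquad\sum_j\psi(\theta_j)\min\{1,\omega|Z(\theta_j)|\}$$
satisfies $\EE\exp(c\,\cdot)\le e^{C\omega\ell}$. Hence it has mean at most $C\omega\ell$, and for every $p\ge1$ it is at most $C(\omega\ell+p)$ with probability at least $1-e^{-p}$.
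\end{lemma}

\begin{proof}
The variance of $X(\theta_I)$ lies between $c$ and $C$, because $\cos^2x+\cos^22x\ge c$. So $a_I=\log^+(1/|X(\theta_I)|)$ satisfies $\PP\{a_I>t\}\le Ce^{-t}$. Jensen's formula gives $\nu_I\le C(a_I+S_I(X))$, and thus
$$\min\{\nu_I,\omega\nu_I^2\}\le C\min\{a_I,\omega a_I^2\}+C\omega S_I(X)^2 .$$
From $e^x\le1+xe^x$ we get
$$\EE\exp\big(\tfrac12\psi_I\min\{a_I,\omega a_I^2\}\big)\le1+\psi_I\omega\,\EE a_I^2e^{a_I/2}\le e^{C\psi_I\omega}.$$
By (\ref{eqcov}), Theorem \ref{thbl} applies to the variables $X(\theta_I)$ with constant exponents. Together with (\ref{eqquad}) and the Cauchy--Schwarz inequality, this proves the claim for $R(\omega)$. The second variable is at most $R(\omega)+\omega\sum_I\psi_IS_I(Z)^2$, as one sees by comparing $S_I(Z)$ with $\nu_I$ in each cell.
\end{proof}

Taking for $\psi$ the indicator of a cell shows that every $\nu_I$ has a uniform exponential tail. Call a zero of $X$ {\em steep} if it lies in an inner cell and $|X'|\ge m/2$ there.

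\begin{lemma}\label{lesteep}
Among any $\ell\ge C$ given consecutive cells, at least $c\ell$ contain a steep zero, with probability at least $1-2e^{-c\ell}$.
\end{lemma}

\begin{proof}
For $a^2+b^2=1$, summation by parts gives
$$\frac2m\sum_{k=1}^m\Big(a\cos k\theta-b\frac km\sin k\theta\Big)^2=a^2+\frac{b^2}3+O\Big(\frac1{m\sin\theta}\Big).$$
After we discard a bounded number of cells near $0$ and $\pi$, the covariance matrix of $(X(\theta_I),X'(\theta_I)/m)$ therefore has eigenvalues between $c$ and $C$. For $K\ge1$, the event that $|X(\theta_I)|\le1/(4K)$ and $|X'(\theta_I)|\ge m$ has probability at least $c/K$. By (\ref{eqcov}) and (\ref{eqlow}), it occurs in at least $c\ell/K$ cells, except with probability $e^{-c\ell/K}$.

By (\ref{eqquad}), except with probability $e^{-\ell}$, at most $C\ell/K^2$ of the cells have $S_I(X''/m^2)>K$. Take $K$ to be a large constant and discard those cells too. In each remaining cell where the event occurs, $|X'|\ge m/2$ within distance $1/(2Km)$ of $\theta_I$, and $X$ vanishes in that interval.
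\end{proof}

Let $\Phi(x)=\EE\sign(x+\xi_1)$. This function is odd, increasing, bounded by $1$ and $1$-Lipschitz, and $\Phi(x)\ge cx$ on $[0,1]$. Given $X$, the contribution of the inner cells to $W(\psi,G)$ has the mean
$$\overline W(\psi,G)=\sum_{\theta_j\ \mathrm{inner}}\psi(\theta_j)\,\Phi\big(\chi_jG(\theta_j)/v(\theta_j)\big).$$

\begin{lemma}\label{lefl}
For a weight $\psi$ of size $\ell$ and $p\ge1$, we have $|W(\psi,G)-\overline W(\psi,G)|\le C(\sqrt{p\ell}+p)$ with probability at least $1-Ce^{-p}$.
\end{lemma}

\begin{proof}
The two end cells contribute at most $Cp$, except with probability $e^{-p}$. Let $\Delta$ be the rest of the difference. Condition on $X$. By (\ref{eqcov}), Theorem \ref{thbl} applies to the variables $V(\theta_j)$ with $p_j=C\nu_I$ for $\theta_j\in I$. Each summand of $\Delta$ is centered and ranges over an interval of length at most $2\psi_I$. By Hoeffding's lemma and the trivial bound, its factor in the estimate of $\EE(e^{\lambda\Delta}\mid X)$ is at most $\exp(C\psi_I\min\{\lambda^2\nu_I,|\lambda|\})$. For $|\lambda|\le c$, Jensen's inequality and Lemma \ref{lemom} now give
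$$\EE e^{\lambda\Delta}\le\EE\exp\big(C|\lambda|R(|\lambda|)\big)\le e^{C\lambda^2\ell}.$$
Apply Chernoff's bound.
\end{proof}

We can now show that dilation adds order $\delta m$ to the local winding.

\begin{theorem}\label{thdrift}
There are absolute constants $0<\delta_0\le1$ and $0<c_1<C_1$ with the following property. For $\delta\le\delta_0$, $2/m\le y\le1$ and $p\ge1+\log(1/y)$,
$$\Big(\EE\max_\theta\dist\big(D(y,\theta),[c_1\delta m,C_1\delta m]\big)^p\Big)^{1/p}\le C\Big(\sqrt{\frac{pm}y}+\frac py\Big).$$
\end{theorem}

\begin{proof}
The function $D$ is even in $\theta$. First fix $\theta\in[0,\pi]$, $1/m\le y\le1$ and any $p\ge1$. Put $\psi=\psi_{y,\theta}$ and $\ell=my$. Each of the next three estimates holds with probability at least $1-Ce^{-p}$.

By (\ref{eqstd}) and Lemma \ref{lemom}, $|\overline W(\psi,M)|\le C(\delta\ell+p)$ and
$$|\overline W(\psi,M)-\overline W(\psi,-2\delta X'/m)|\le C(\delta^3\ell+p).$$
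All terms of $\overline W(\psi,-2\delta X'/m)$ are nonnegative, and a steep zero within distance $y$ of $\theta$ contributes at least $c\delta$. So this sum is at least $c\delta\ell-Cp$: use Lemma \ref{lesteep} if $\ell\ge Cp$, and nonnegativity otherwise.

Choose $\delta_0$ so that $c\delta\ell$ dominates $2C\delta^3\ell$. Let $d(y,\theta)$ denote the distance in the statement. For suitable $c_1,C_1$, Lemma \ref{lefl} and (\ref{eqcross}) give $d(y,\theta)\le C(\sqrt{pm/y}+p/y)$ with probability at least $1-Ce^{-p}$. Since $p\ge1$ is arbitrary, the $L^p$ norm of $d(y,\theta)$ obeys a bound of the same form.

The distance to an interval is convex, and $D(y,\cdot)=K_{y/2}*D(y/2,\cdot)$. Hence
$$\max_\theta d(y,\theta)^p\le\frac Cy\int_0^{2\pi}d(y/2,\tau)^p\,d\tau .$$
Take expectations and note that $(C/y)^{1/p}\le C$.
\end{proof}

The last two lemmas show that a smaller dilation leaves some negative winding, either around the whole circle or locally.

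\begin{lemma}\label{lenarrow}
For every $\epsilon>0$ there is $0<b\le1$ such that, for $m\ge m_\epsilon$ and $\delta=b/\sqrt m$, with probability at least $1-\epsilon$ we have $|\wind(f)|\ge c_\epsilon\sqrt m$ and $\min\{\wind(f_r),\wind(\tilde f_r)\}<0$.
\end{lemma}

\begin{proof}
First take $\delta=0$, so that $Y=V$. With probability tending to $1$ as $m\to\infty$, at least $cm$ cells contain steep zeros and $\|(k\alpha_k)_k\|\le2m^{3/2}$. Fix such an $X$, and choose one steep zero in each of those cells.

Let $\mathbf e$ be the unit vector in the direction of $(k\alpha_k)_k$, and fix $0<t<1$. Adding $t\mathbf e$ to $\xi$ adds a positive multiple of $-X'$ to $Y$. So every $\chi_jY(\theta_j)$ increases, by at least $t/(3\sqrt m)$ at a steep zero. In particular $\wind(f)$ is nondecreasing in the direction $\mathbf e$.

At each chosen zero, the event $-t/(3\sqrt m)<\chi_jY(\theta_j)<0$ has probability at least $ct/\sqrt m$. By (\ref{eqlow}), with probability $1-o(1)$ at least $c_2t\sqrt m$ of these events occur, where $c_2>0$ is absolute. The shift by $t\mathbf e$ then raises $\wind(f)$ by at least $2c_2t\sqrt m$. On any line parallel to $\mathbf e$, the points $\xi$ with this property and with $|\wind(f)|<c_2t\sqrt m$ form a set of diameter at most $t$, by monotonicity. Thus
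$$\PP\{|\wind(f)|<c_2t\sqrt m\}\le t+o(1).$$

Now take $\delta=b/\sqrt m$. The difference $\wind(f_r)-\wind(f)$ counts the roots of $P$ in $1<|z|<r$, so it is nonnegative. By symmetry $\EE\wind(f)=0$, while (\ref{eqcross}) and Lemma \ref{lemom} give $\EE\wind(f_r)\le\EE\overline W(1,M)+C\le C(\delta m+1)$. So the difference reaches $c_2t\sqrt m$ with probability at most $C(b+m^{-1/2})/t$. The same holds for $\tilde f$, and $\wind(\tilde f)=-\wind(f)$. Take $t=\epsilon/4$ and then $b$ small.
\end{proof}

\begin{lemma}\label{leplant}
For every $\epsilon>0$ there are $0<b\le1$ and $0<L_0<1/3$ with the following property. Let $0<L\le L_0$, $p=\log(1/L)$, $\ell=mL\ge p$ and $\delta=b\sqrt{p/\ell}$. Then $\min_\theta D(L,\theta)\le-c\sqrt{p\ell}/L$ with probability at least $1-\epsilon$.
\end{lemma}

\begin{proof}
We plant negative winding on a randomly chosen arc and show that this barely changes the law of $f$. The last step is the second moment method of Gaussian hypothesis testing \cite{IS03}. Below, $o(1)$ refers to $L\to0$, which forces $p,\ell\to\infty$.

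Put $K=\lfloor1/L\rfloor$, $\tau_i=1+iL$ and $\psi_i=\psi_{L,\tau_i}$ for $1\le i\le K$. Define
$$\phi_i(\theta)=\phi(\theta-\tau_i)+\phi(\theta+\tau_i),\qquad\phi(\theta)=\Big(\frac{\sin(K\theta/2)}{K\sin(\theta/2)}\Big)^2 .$$
These are even trigonometric polynomials of degree less than $K$. They satisfy $0\le\phi_i\le C\psi_i$ and $\sum_i\phi_i\le C$, and $\phi_i\ge c$ within distance $L$ of $\tau_i$. Write $X=X_0+X_1$, where $X_1$ collects the $K\le m/\ell$ highest frequencies. For a small absolute constant $a_0$, put
$$a=a_0\sqrt{p/\ell},\qquad h_i=a\phi_iX_0'/m .$$
Each $h_i$ is a sine polynomial of degree at most $m$. So, given $X$, adding $h_i$ to $V$ amounts to adding a vector $\mathbf b_i$ to $\xi$.

{\em The shift produces negative winding.} Write $M+h_i=a\phi_iX'/m+(M-a\phi_iX_1'/m)$. All terms of $\overline W(\psi_i,a\phi_iX'/m)$ are nonpositive. By Lemma \ref{lesteep}, their sum is at most $-c_3a\ell$ with probability $1-o(1)$, where $c_3>0$ is absolute. The second summand changes $\overline W$ by at most
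$$C\sum_I(\psi_i)_I\,\nu_I\big(S_I(M)+aS_I(X_1'/m)\big).$$
We have $\EE\nu_I^2\le C$, $\EE S_I(M)^2\le C\delta^2$ and $\EE S_I(X_1'/m)^2\le CK/m$. So this change has mean at most $Ca\ell(b/a_0+\ell^{-1/2})$. Also $a\ell/\sqrt\ell\to\infty$, so $W-\overline W$ is $o(a\ell)$ in probability by Lemma \ref{lefl}. For small enough $b$ and $L_0$, Markov's inequality gives, for every $i$,
\begin{equation}\label{eqpl}
\PP\{W(\psi_i,M+h_i)\le-c_3a\ell/2\}\ge1-\epsilon/2 .
\end{equation}

{\em The shift barely changes the law.} For real $\lambda_i$, Parseval's identity and $(\sum\lambda_i\phi_i)^2\le C\sum\lambda_i^2\phi_i$ give
$$\Big\|\sum_i\lambda_i\mathbf b_i\Big\|^2\le Cm\int_0^\pi\Big(\sum_i\lambda_ih_i\Big)^2d\theta\le Ca^2\sum_i\lambda_i^2\sum_I(\psi_i)_IS_I(X_0'/m)^2 .$$
By (\ref{eqquad}) and $\ell\ge p$, all $K$ inner sums are at most $C\ell$, except with probability $Ke^{-2p}=o(1)$. For such $X$ the Gram matrix of the $\mathbf b_i$ has norm at most $Ca_0^2p$. We choose $a_0$ to make this at most $p/4$.

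Let $\iota$ be uniform on $\{1,\dots,K\}$ and independent of $f$. Given such an $X$, the chi-square divergence of the law of $\xi+\mathbf b_\iota$ from that of $\xi$ is
$$\frac1{K^2}\sum_{i,j}\big(e^{\mathbf b_i^T\mathbf b_j}-1\big)\le\frac{e^{p/4}}{K^2}\sum_{i,j}|\mathbf b_i^T\mathbf b_j|\le\frac{pe^{p/4}}{4\sqrt K}=o(1).$$
Thus the laws of $(X,V+h_\iota)$ and $(X,V)$ differ by $o(1)$ in total variation. By (\ref{eqpl}), the event $\min_iW(\psi_i,M)\le-c_3a\ell/2$ has probability at least $1-\epsilon/2$ under the first law, and hence at least $1-\epsilon$ under the second. Apply (\ref{eqcross}).
\end{proof}

\section{Extremal singular values of Gaussian random banded Toeplitz matrices}\label{smain}

We begin with a tail bound.

\begin{theorem}\label{thup}
Let $f$ be Gaussian and $1\le q\le\min\{\log n,cm\}$. Put
$$p=q+\log^+(m^2/n),\qquad\Lambda_q=\sqrt q\,n/m^{3/2}+\sqrt{pn/m}+\log n .$$
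Then $\PP\{\log\kappa(T)>C\Lambda_q\}\le Ce^{-q}$.
\end{theorem}

\begin{proof}
For a large absolute constant $K\ge2$, set
$$\ell=\min\big\{m,\ \max\{n/m,\,(K/\delta_0)^2p\}\big\},\quad L=\ell/m,\quad\delta=K\sqrt{p/\ell},\quad r=e^{\delta/m}.$$
We have $p\le q+\log m$. If the constant $c$ in the hypothesis is small, then $m\ge(K/\delta_0)^2p$, and so $\delta\le\delta_0$. Since $\ell\ge\min\{m,n/m\}$ and $p\le2\log n$, we also have
\begin{equation}\label{eqpar}
p\ge q+\log(1/L),\qquad\sqrt{p\ell}\le C\Lambda_q,\qquad n\log r=K\frac nm\sqrt{\frac p\ell}\le C\Lambda_q .
\end{equation}
In the last estimate we used that $p=q$ when $m\le n/m$.

Apply Theorem \ref{thdrift} at $y=L$ together with Markov's inequality. With probability at least $1-e^{-p}$, for all $\theta$,
$$D(L,\theta)\ge c_1\delta m-Cm\sqrt{p/\ell}\ge0 .$$
This constant $C$ does not depend on $K$, so the last inequality holds for large $K$.

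Next let $y_0=\min\{L,(2\log n)/m\}$. For $y_0<y<L$, apply Theorem \ref{thdrift} with the exponent $q+\log(1/y)$, which is at most $my$. By Minkowski's inequality, the $L^q$ norm of $\int_{y_0}^L\max_\theta|D(y,\theta)|\,dy$ is at most
$$C\int_0^L\Big(\delta m+\sqrt{(q+\log(1/y))\,m/y}\Big)dy\le C\sqrt{p\ell}.$$
So the integral is at most $C\Lambda_q$ with probability at least $1-e^{-q}$.

The same statements hold for $\tilde f$, which is also Gaussian. By Lemma \ref{lereg}, $f$ is $(n^C,r)$-regular with probability at least $1-1/n$. On all these events Theorem \ref{thop}(b) gives $s(f_r),s(\tilde f_r)\ge e^{-C\Lambda_q}$. By (\ref{eqpar}) and Theorem \ref{thred}(b), $\rho(x)\ge e^{-C\Lambda_q}$ for all unit $x$. Apply Lemma \ref{lecr} with $a/b=n^{-3}$, and recall that $\|T\|\le n^C$ and $1/n\le e^{-q}$.
\end{proof}

\begin{theorem}\label{thmain}
For every $\epsilon>0$ there are $C_\epsilon$ and $m_\epsilon$ such that, for a Gaussian symbol with $m_\epsilon\le m<n$ and for $\Lambda$ of (\ref{eqL}),
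$$\PP\big\{\Lambda/C_\epsilon\le\log(n\kappa(T))\le C_\epsilon\Lambda\big\}\ge1-\epsilon .$$
\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{thup} with $q$ a large constant depending on $\epsilon$. For the lower bound, we show that each term of $\Lambda$ is at most $C_\epsilon\log(n\kappa(T))$ outside an event of probability $\epsilon/4$. For $\log n$ this is trivial.

For any fixed $r\in[1,e^{1/m}]$, Lemmas \ref{lereg} and \ref{leconv} and the bound $\|T\|\ge|t_0|$ give
\begin{equation}\label{eqlb}
1/\kappa(T)\le n^C\big(\min\{s(f_r),s(\tilde f_r)\}+r^{-n}\big)
\end{equation}
on the event that $f$ is $(\Gamma_0,r)$-regular, with $\Gamma_0=n^C$. This event has probability at least $1-1/n$.

Take $r$ from Lemma \ref{lenarrow}, applied with $\epsilon/8$. On the event of that lemma the minimum in (\ref{eqlb}) vanishes by Fact \ref{fop}(b). Hence $bn/m^{3/2}\le\log\kappa(T)+C\log n$, which handles the first term.

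For the second term, put $L=n/m^2$, $\ell=n/m$ and $p=\log(1/L)$. Take $b$ and $L_0$ from Lemma \ref{leplant}, applied with $\epsilon/8$. If $L>L_0$, the second term is at most $C_\epsilon$ times the first. If $L\le L_0$, it is at most $C\sqrt{p\ell}$, which is at most $C\log n$ when $\ell<p$.

In the remaining case take $r$ from Lemma \ref{leplant}, so that $r^{-n}=e^{-b\sqrt{p\ell}}$. On the event of that lemma, either $s(f_r)=0$, or Theorem \ref{thop}(a) with $\Gamma=\max\{\Gamma_0,1/s(f_r)\}$ gives $\log\Gamma\ge c\sqrt{p\ell}$. So either $\sqrt{p\ell}\le C\log n$ or $s(f_r)\le e^{-c\sqrt{p\ell}}$. In view of (\ref{eqlb}), both cases give $\sqrt{p\ell}\le C_\epsilon\log(n\kappa(T))$.
\end{proof}

\begin{corollary}
Let $f$ be Gaussian, and let $m=m(n)\to\infty$ as $n\to\infty$.

(a) If $m\ge an/\log n$ for a constant $a>0$, then $\kappa(T)\le n^{C(a)}$ with probability $1-O(1/n)$.

(b) If $m=o(n/\log n)$, then $\PP\{\kappa(T)\le n^K\}\to0$ for every constant $K$.
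\end{corollary}

\begin{proof}
For (a), take $q=\log n$ in Theorem \ref{thup}. For (b), note that $\Lambda/\log n\to\infty$, by the first term of (\ref{eqL}) when $m\le n^{3/5}$ and by the second term otherwise. Then apply Theorem \ref{thmain}.
\end{proof}

\section{Conclusions}\label{sconc}

The exponential growth known for banded Toeplitz matrices and the mild growth observed for random ones are the two ends of the single estimate (\ref{eqL}). Polynomial conditioning requires bandwidth of order $n/\log n$ in the Gaussian case, and of order $n$ in the smoothed case with inverse polynomial noise.

We have not optimized the constants in the exponents. For $m\ge n/\log n$ we bound $\kappa(T)$ by a power of $n$ from above only, which is why Theorem \ref{thmain} is stated for $n\kappa(T)$. Does $\log\kappa(T)/\Lambda$ converge to a constant for $\sqrt n\ll m\ll n/\log n$? Does Theorem \ref{thmain} hold for other centered distributions? For bounded densities, Sections \ref{sdef}--\ref{sop} apply unchanged and only the winding estimates are missing. Random signs would also require a substitute for Lemma \ref{lecr}.

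\begin{thebibliography}{ADL20}

\bibitem[ADL20]{ADL20} J.-M. Aza\"is, F. Dalmao, J. R. Le\'on, Studying the winding number for stationary Gaussian processes using real variables, arXiv:2004.10333.

\bibitem[BF18]{BF18} J. Buckley, N. Feldheim, The winding of stationary Gaussian processes, {\em Probab. Theory Related Fields}, {\bf 172}, 2018; arXiv:1606.08208.

\bibitem[BG05]{BG05} A. B\"ottcher, S. M. Grudsky, {\em Spectral Properties of Banded Toeplitz Matrices}, SIAM, 2005.

\bibitem[BPZ18]{BPZ18} A. Basak, E. Paquette, O. Zeitouni, Spectrum of random perturbations of Toeplitz matrices with finite symbols, arXiv:1812.06207.

\bibitem[BS06]{BS06} A. B\"ottcher, B. Silbermann, {\em Analysis of Toeplitz Operators}, second edition, Springer, 2006.

\bibitem[CDP15]{CDP15} W.-K. Chen, N. Dafnis, G. Paouris, Improved H\"older and reverse H\"older inequalities for Gaussian random vectors, {\em Adv. Math.}, {\bf 280}, 2015; arXiv:1306.2410.

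\bibitem[D88]{D88} J. Demmel, The probability that a numerical analysis problem is difficult, {\em Math. Comp.}, {\bf 50}, 449--480, 1988.

\bibitem[E88]{E88} A. Edelman, Eigenvalues and condition numbers of random matrices, {\em SIAM J. Matrix Anal. Appl.}, {\bf 9}, 543--560, 1988.

\bibitem[IS03]{IS03} Yu. I. Ingster, I. A. Suslina, {\em Nonparametric Goodness-of-Fit Testing under Gaussian Models}, Springer, 2003.

\bibitem[K76]{K76} T. Kato, {\em Perturbation Theory for Linear Operators}, second edition, Springer, 1976.

\bibitem[M26]{M26} P. Manrique, The condition number of a random banded Toeplitz matrix is typically large, arXiv:2602.12581.

\bibitem[MP10]{MP10} N. Makarov, A. Poltoratski, Beurling--Malliavin theory for Toeplitz kernels, {\em Invent. Math.}, {\bf 180}, 443--480, 2010.

\bibitem[PQ12]{PQ12} V. Y. Pan, G. Qian, Condition numbers of random Toeplitz and circulant matrices, arXiv preprint, December 2012.

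\bibitem[PQ13]{PQ13} V. Y. Pan, G. Qian, Estimating the norms of random circulant and Toeplitz matrices and their inverses, arXiv:1311.3730.

\bibitem[R03]{R03} S. M. Rump, Structured perturbations, Part I: Normwise distances, {\em SIAM J. Matrix Anal. Appl.}, {\bf 25}, 1--30, 2003.

\bibitem[SS60]{SS60} P. Schmidt, F. Spitzer, The Toeplitz matrices of an arbitrary Laurent polynomial, {\em Math. Scand.}, {\bf 8}, 15--38, 1960.

\bibitem[SST06]{SST06} A. Sankar, D. Spielman, S.-H. Teng, Smoothed analysis of the condition numbers and growth factors of matrices, {\em SIAM J. Matrix Anal. Appl.}, {\bf 28}, 446--476, 2006.

\bibitem[SV19]{SV19} J. Sj\"ostrand, M. Vogel, Toeplitz band matrices with small random perturbations, arXiv:1901.08982.

\end{thebibliography}

\end{document}
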